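# A dichotomy for nonconvex optimization problems with arbitrary convex data

Claude

*Autonomous unpublished manuscript*

In this paper, we study problems in $n$ bounded variables in which fixed smooth maps are composed with arbitrary convex functions, possibly of prescribed monotonicity. We ask which maps give a tractable problem for all such convex data. We make a constant rank assumption, which every family of smooth maps satisfies locally on a dense open set. Under this assumption, one inequality on first and second derivatives decides the question.

If the inequality holds, all feasible sets are connected, Helly's theorem remains valid, and $O(n^2\log(1/\varepsilon))$ oracle calls suffice for an $\varepsilon$-solution. If it fails, deterministic algorithms need $\Omega(\varepsilon^{-1/6})$ calls. For fixed rational maps, the problem is solvable in polynomial time in the first case and NP-hard in the second.

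Under an additional rigidity assumption, every tractable structure is locally convexified by a perspective substitution. Without rigidity this is false: we give a tractable bilinear structure that no smooth change of variables makes convex.

*Key words:* hidden convexity, perspective function, nonconvex optimization, Helly's theorem, complexity dichotomy.

## 1. Introduction

We give a criterion that separates tractable from intractable nonconvex problem structures. By a structure we mean the nonlinear maps through which the variables enter the convex functions of a model. The convex functions themselves are data.

Bertsimas et al. (2023) introduce the Reformulation-Perspectification Technique (RPT) for sums of linear times convex (SLC) functions. Their construction uses only the way in which the convex functions are combined, and they close the remaining gap by branch and bound. For some structures no gap remains. Their Section 7 recovers exact reformulations of generalized linear optimization (Dantzig, 1963), fractional optimization (Charnes and Cooper, 1962; Schaible, 1974), and disjunctive optimization with a linear objective. This raises two questions. Which structures are tractable whatever the convex data? And is a perspective substitution always the reason?

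Most earlier work gives sufficient conditions. Examples are the composition rules of Grant et al. (2006) and the bilinear class of Gorissen et al. (2022). Fatkhullin et al. (2024) analyze gradient methods when a convexifying change of variables is assumed to exist. On the negative side, Pardalos and Vavasis (1991) and Matsui (1996) prove NP-hardness for particular structures with one nonconvex term.

Characterizations are known in more specific settings. For one function with nonvanishing gradient, there is the second-order test for quasiconvexity (Arrow and Enthoven, 1961; Crouzeix, 1980). In dimension at least two, injective maps that send segments to segments are linear-fractional (Artstein-Avidan et al., 2012). Figalli et al. (2011) characterize convexity of screening problems by a curvature condition, and Grand-Clément et al. (2024) characterize the uncertainty sets that admit dynamic programming. We know of no earlier complexity classification for general systems of smooth maps with shared variables.

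Our contributions are the following.

1. Under a constant rank assumption, we prove that one curvature condition is equivalent to connectedness of all feasible sets, to Helly's theorem, and to logarithmic oracle complexity (Theorem 1). The maps may have any ranks and may share variables in any way.
2. For fixed rational structures under the same assumption, we prove that this condition separates polynomial time from NP-hardness (Theorem 2).
3. Under an additional rigidity assumption, we prove that tractability forces a local perspective reformulation (Theorem 3). We also give a tractable SLC structure with no convexifying coordinates (Proposition 1).

Several of our tools are established. Generic nondegeneracy of stationary points goes back to Spingarn and Rockafellar (1979), and its topological use is developed by Jongen et al. (2000). Amenta (1994) relates Helly-type theorems to optimization, and Basu and Oertel (2017) derive cutting plane methods from Helly numbers. Our nested search follows an idea of Megiddo (1984). Our reduction uses an identity for the Klee–Minty cube from Gärtner et al. (2013).

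Section 2 defines the problem, Section 3 states the dichotomy, and Section 4 illustrates it. Sections 5 and 6 prove its two halves. Section 7 treats perspective reformulations, and Section 8 concludes.

**Notation.** Smooth means $C^\infty$. We write $D\Psi$ for the Jacobian and $D^2\Psi[v,w]$ for the second derivative. A *box* is a product of compact intervals of positive length. The empty set counts as connected.

## 2. Generic problem formulation

Let $U\subseteq\mathbb R^n$ be a product of open intervals, and let $\mathcal J=\{0,\dots,m\}$. A *structure* consists of smooth maps $\Psi_j:U\to\mathbb R^{n_j}$ and nonempty open convex cones $N_j\subseteq\mathbb R^{n_j}$, for $j\in\mathcal J$. We consider

$$
\min_{x\in B}\ c_0(\Psi_0(x))\qquad\text{s.t.}\qquad c_j(\Psi_j(x))\le 0,\quad j=1,\dots,m. \tag{1}
$$

The *data* are a box $B\subset U$ and convex functions $c_j:\mathbb R^{n_j}\to\mathbb R$ whose subgradients lie in $\operatorname{cl}N_j$.

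If $N_j=\mathbb R^{n_j}$, then $c_j$ is an arbitrary convex function, and we call $\Psi_j$ *free*. If $N_j$ is the positive orthant, then $c_j$ is nondecreasing. Since the bounds are data, we always include the coordinates $x_1,\dots,x_n$ among $\Psi_1,\dots,\Psi_m$ as free maps.

SLC problems with finite convex functions and nonnegative affine factors $\ell_i$ fit this form after epigraphical variables $\tau_i$ are introduced. Each epigraph constraint acts on a free linear map, and each expression $\tau_0+\sum_i\ell_i(x)\tau_i$ is a scalar map with cone $(0,\infty)$.

For $J\subseteq\mathcal J$, let $\Psi_J=(\Psi_j)_{j\in J}$. We use a blockwise version of the constant rank condition of Janin (1984).

**Assumption 1.** *For every $J\subseteq\mathcal J$, the rank of $D\Psi_J$ is constant on $U$.*

A *cut* is an inequality $\mu^\top\Psi_j(x)\le b$ with $\mu\in\operatorname{cl}N_j$. A *cell* is the set of points of a box in $U$ that satisfy some family of cuts. Feasible sets of (1), and their intersections with sublevel sets of the objective, are cells.

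An *oracle call* at $x\in B$ returns the value and a subgradient of each $c_j$ at $\Psi_j(x)$. An *$\varepsilon$-solution* of a feasible instance is a point of $B$ that violates each constraint, and exceeds the optimal value, by at most $\varepsilon$. We write $R$ for the diameter of $B$. We are given $L$ such that $\mu^\top\Psi_j$ is $L$-Lipschitz on $B$ for every subgradient $\mu$ of every $c_j$.

## 3. The dichotomy

**Definition 1.** A structure satisfies the *curvature condition* if, for all $x\in U$, $v\in\mathbb R^n$ and $\nu_j\in N_j\cup\{0\}$, the equations

$$
\sum_{j\in\mathcal J}\nu_j^\top D\Psi_j(x)=0,\qquad \nu_j^\top D\Psi_j(x)v=0\quad(j\in\mathcal J) \tag{2}
$$

imply

$$
\sum_{j\in\mathcal J}\nu_j^\top D^2\Psi_j(x)[v,v]\ge0. \tag{3}
$$

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) The curvature condition holds.*

*(b) Every cell is connected.*

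*(c) If finitely many cuts have no common solution in a box $B\subset U$, then some subfamily of at most $n+1$ of them has no common solution in $B$.*

*(d) There is a deterministic algorithm that, for $0<\varepsilon<LR$, finds an $\varepsilon$-solution of every feasible instance with at most $\lceil n(n+1)\ln(LR/\varepsilon)\rceil$ oracle calls.*

*If these statements fail, every deterministic algorithm needs $\Omega(\varepsilon^{-1/6})$ oracle calls on instances with bounded $L$ and $R$.*

A structure is *rational* if the components of its maps are rational functions over $\mathbb Q$ whose denominators do not vanish on $U$.

**Theorem 2.** *Fix a rational structure that satisfies Assumption 1.*

*(i) If the curvature condition holds, an $\varepsilon$-solution of a feasible instance can be found in time polynomial in the bit lengths of $B$, $L$, $\varepsilon$ and the longest oracle answer, all taken to be rational.*

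*(ii) Otherwise, finding an $\varepsilon$-solution is NP-hard, even for data whose oracle runs in polynomial time.*

**Remark 1.** Rank is integer-valued, bounded and lower semicontinuous. Hence every structure satisfies Assumption 1 near each point of a dense open subset of $U$, and both theorems apply there.

The assumption cannot be dropped. Take $n=1$ and $N_0=(0,\infty)$. Then $\Psi_0=-x^4$ satisfies (a) but not (b), while $\Psi_0=-x^2$ violates (a) although (1) is solved by bisection.

**Remark 2.** For a rational structure with $U$ and the $N_j$ semialgebraic over $\mathbb Q$, Assumption 1 and the curvature condition are first-order sentences over the reals. Both are therefore decidable.

## 4. Some examples

**Example 1 (Quasiconvexity).** Let $\Psi_0=f$ be scalar with $N_0=(0,\infty)$, and let $\Psi_1(x)=x$ be free. The curvature condition says that $D^2f[v,v]\ge0$ whenever $Df\,v=0$. This is the classical test for quasiconvexity.

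**Example 2 (Known reformulations).** The left side of (3) is a Hessian at a critical point, so it does not depend on the coordinates. The curvature condition therefore holds if all functions $\mu^\top\Psi_j$, $\mu\in N_j$, are quasiconvex in one coordinate system $u$.

This covers geometric programming, with $u=\log x$. It also covers generalized linear optimization, with free maps $u=(y,y_1x_1,\dots,y_Kx_K)$ and $x_1,\dots,x_K$, where $y>0$. Assumption 1 holds in both cases, since each subfamily is linear or contains the diffeomorphism $u$.

Our third example is an SLC problem of a different kind. For convex sets $C_1,C_2\subset\mathbb R^2$, consider

$$
\begin{aligned}
\min\quad & g_0=z_1+z_2\\
\text{s.t.}\quad & g_1=p_1+q_1z_2-z_1\le0,\qquad (p_1,q_1)\in C_1,\\
& g_2=p_2+q_2z_1-z_2\le0,\qquad (p_2,q_2)\in C_2,
\end{aligned} \tag{4}
$$

on $U=\{0<q_j<1,\ z_j>0\}$. The maps $g_j$ have cone $(0,\infty)$, and the maps $(p_j,q_j)$ are free.

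**Proposition 1.** *The structure (4) satisfies Assumption 1 and the curvature condition. On no open subset of $U$ does a smooth change of variables make all cells convex.*

*Proof.* The Jacobian of $(g_0,g_1,g_2)$ with respect to $(p_1,q_1,p_2,q_2,z_1,z_2)$ is

$$
\begin{pmatrix}0&0&0&0&1&1\\1&z_2&0&0&-1&q_1\\0&0&1&z_1&q_2&-1\end{pmatrix}.
$$

Each minor vanishes identically or nowhere on $U$. The other maps are coordinate projections, so Assumption 1 holds.

Let $\lambda_j\ge0$ be the multiplier of $g_j$ in (2). The left side of (3) is $2\lambda_1v_{q_1}v_{z_2}+2\lambda_2v_{q_2}v_{z_1}$. By symmetry, it suffices to treat $\lambda_1>0$. Then (2) gives $v_{p_1}+z_2v_{q_1}=0$, and hence $v_{z_1}=q_1v_{z_2}$. If $\lambda_2>0$, then also $v_{z_2}=q_2v_{z_1}$, so both components vanish. If $\lambda_2=0$, the multiplier of the coordinate $z_2$ is $-\lambda_0-\lambda_1q_1\ne0$, so $v_{z_2}=0$. Thus (3) holds.

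Now suppose that all cells near a point are convex in coordinates $u$, and take derivatives with respect to $u$. The Hessian of each function $\mu^\top\Psi_j$, $\mu\in N_j$, is nonnegative on the kernel of its differential. For free maps it vanishes there. As quadratic forms, this gives

$$
D^2z_j=2\alpha_j\,dz_j,\qquad D^2p_j=2\beta_j\,dp_j,\qquad D^2q_j=2\beta_j\,dq_j
$$

for linear forms $\alpha_j,\beta_j$. The last two identities follow from $D^2p_j\cdot dq_j=D^2q_j\cdot dp_j$. On $\ker dg_1$ we obtain

$$
\tfrac12D^2g_1=(\beta_1-\alpha_1)\,dz_1+\bigl(dq_1+q_1(\alpha_2-\beta_1)\bigr)\,dz_2 .
$$

This form is positive semidefinite and vanishes on $W=\{dz_1=dz_2=dg_1=dg_2=0\}$, so $W$ lies in its kernel. Since $dz_1,dz_2$ are independent on $\ker dg_1$, both coefficients vanish on $W$. Hence $\alpha_1-\alpha_2=dq_1/q_1$ on $W$. By symmetry, $\alpha_2-\alpha_1=dq_2/q_2$ on $W$. But $dq_1$ and $dq_2$ are independent on $W$, a contradiction. □

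## 5. The tractable case

In this section, Assumption 1 and the curvature condition hold.

### 5.1. Stationary points for generic data

Fix a finite set $A$ and indices $j(a)\in\mathcal J$ for $a\in A$. For parameters $(\mu_a,b_a)\in N_{j(a)}\times\mathbb R$, let

$$
h_a=\mu_a^\top\Psi_{j(a)}-b_a,\qquad F=\max_{a\in A}h_a. \tag{5}
$$

A point $x$ is *stationary* if $0\in\operatorname{conv}\{\nabla h_a(x):h_a(x)=F(x)\}$.

**Lemma 1.** *For almost all parameters, every stationary point of $F$ is a local minimizer.*

*Proof.* Fix a nonempty $S\subseteq A$ and let $J=j(S)$. By the constant rank theorem, $U$ is covered by countably many charts $(w,w')$ in which $\Psi_J$ depends only on $w$ and is an immersion in $w$. In one chart, consider

$$
G(w,\lambda,t)=\Bigl(\sum_{a\in S}\lambda_a\nabla h_a(w),\ \ (h_a(w)-t)_{a\in S},\ \ \sum_{a\in S}\lambda_a-1\Bigr),\qquad\lambda>0.
$$

As a function of its arguments and the parameters, $G$ is a submersion. Indeed, $\lambda$ controls the third component, the $\mu_a$ control the first because $\Psi_J$ is an immersion, and the $b_a$ control the second. By the parametric form of Sard's theorem (Guillemin and Pollack, 1974), for almost all parameters the square Jacobian of $G$ in $(w,\lambda,t)$ is nonsingular at every zero. Take parameters with this property for all $S$ and all charts.

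A stationary point gives a zero of $G$, where $S$ is the support of its multiplier $\lambda$. Put

$$
H=\sum_{a\in S}\lambda_a\nabla^2h_a(w),\qquad Z=\{v:\nabla h_a(w)^\top v=0,\ a\in S\}.
$$

The curvature condition, with $\nu_j=\sum_{a\in S:\,j(a)=j}\lambda_a\mu_a$, shows that $H$ is positive semidefinite on $Z$.

Suppose that $v\in Z$ and $v^\top Hv=0$. Then $Hv\perp Z$, so $Hv+\sum_a\theta_a\nabla h_a=0$ for some $\theta$. Adding a multiple of $\lambda$, we may assume $\sum_a\theta_a=0$. Then $(v,\theta,0)$ lies in the kernel of the Jacobian, so $v=0$. Thus $H$ is positive definite on $Z$.

Suppose that $w_k\to w$, with $w_k\ne w$ and $h_a(w_k)\le t$ for all $a\in S$. A limit $v$ of $(w_k-w)/\|w_k-w\|$ satisfies $\nabla h_a^\top v\le0$ for $a\in S$. Since $\lambda>0$, it lies in $Z$. Expanding $\sum_a\lambda_ah_a(w_k)\le t$ gives $v^\top Hv\le0$, a contradiction. Hence $F\ge\max_{a\in S}h_a\ge t$ near the stationary point. □

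The next lemma is an elementary mountain pass argument.

**Lemma 2.** *Suppose that every stationary point of $F$ is a local minimizer. Let $B'\subset U$ be a box, let $\gamma<\min_{\partial B'}F$, and let $E$ be a connected component of $\{x\in B':F(x)\le\gamma\}$. Then $E_t=E\cap\{F\le t\}$ is connected for every $t\le\gamma$, and every stationary point in $E$ minimizes $F$ over $E$.*

*Proof.* The set $O_t=E\cap\{F<t\}$ is open in $\mathbb R^n$. We claim that the closure of any component $O$ of $O_t$ is relatively open in $E_t$.

Let $z\in\operatorname{cl}O$. If $F(z)<t$, then $z\in O$ and we are done. Otherwise $z$ is not a local minimizer, hence not stationary. So there is a direction $d$ along which $F$ decreases strictly throughout a ball around $z$. Fix a small $s_0>0$, and let $O'$ be the component of $O_t$ containing $z+s_0d$. For $y\in E_t$ close to $z$, the points $y+sd$ with $0<s\le s_0$ lie in $O_t$, and the last of them lies in $O'$. Thus $y\in\operatorname{cl}O'$, and $y\in O'$ if $y\in O_t$. Taking $y\in O$ gives $O'=O$, which proves the claim.

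Suppose that $x,x'$ lie in different components of $E_t$. Let $t^*$ be the infimum of the levels $s\in[t,\gamma]$ at which they lie in one component of $E_s$. A decreasing intersection of compact connected sets is connected, so the infimum is attained and $t^*>t$. By the claim, $x'$ lies in the closure of the component $O$ of $O_{t^*}$ containing $x$, and hence in $O$. A path from $x$ to $x'$ in $O$ has maximum value below $t^*$, a contradiction.

Finally, let $z\in E$ have value $t>\min_EF$, and let $O$ be a component of $O_t$. The claim and connectedness give $E_t=\operatorname{cl}O$. So $z$ is not a local minimizer, and therefore not stationary. □

**Lemma 3.** *For almost all parameters, every stationary point of $F$ minimizes $F$ over $U$.*

*Proof.* Let $\widehat F$ be the maximum of $F$ and $2n$ affine functions, two for each coordinate. By Lemma 1 and Fubini's theorem, almost every $F$ has the property that almost every extension $\widehat F$ satisfies the hypothesis of Lemma 2.

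Let $x$ be stationary for such an $F$, and let $x'\in U$. Choose boxes with $x,x'\in B\subset\operatorname{int}B'$ and $B'\subset U$. A nonempty open set of extensions satisfies $\widehat F=F$ on $B$ and $\min_{\partial B'}\widehat F>\max_BF$. Apply Lemma 2 to one of them, with $\gamma=\max_BF$ and $E\supseteq B$. It gives $F(x)\le F(x')$. □

### 5.2. Connectedness and Helly's theorem

*Proof of (a) ⇒ (b) and (a) ⇒ (c).* Let $X$ be the cell defined by a box $B$ and finitely many cuts $h_a\le0$. Choose a box $B'\subset U$ with $B\subset\operatorname{int}B'$. Let $F$ be the maximum of the $h_a$ and of large multiples of the $2n$ affine functions defining $B$. Then $X=B'\cap\{F\le0\}$, and there is $\gamma>0$ with

$$
\max_BF<\gamma<\min_{\partial B'}F.
$$

For small $\eta>0$, perturb the parameters so that each term changes by at most $\eta$ on $B'$, and so that Lemmas 1 and 3 apply to every subfamily of terms. Call the perturbed function $F^\eta$.

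Let $E$ be the component of $B'\cap\{F^\eta\le\gamma\}$ containing $B$. By Lemma 2, the set $E\cap\{F^\eta\le\eta\}$ is connected. It contains $X$ and lies in $B'\cap\{F\le2\eta\}$. Two disjoint open sets that separate $X$ would therefore separate this set for small $\eta$. Hence $X$ is connected. A general cell is a directed intersection of such compact connected sets, which proves (b).

Suppose now that $X$ is empty, and take $3\eta<\min_{B'}F$. A minimizer of $F^\eta$ over $B'$ is interior, hence stationary, and has value greater than $2\eta$. By Carathéodory's theorem, it is stationary for the maximum of at most $n+1$ active terms. By Lemma 3, this maximum exceeds $2\eta$ everywhere. So at each point of $B$, one of the corresponding unperturbed terms is positive. That term is not one of those defining $B$, which proves (c). □

### 5.3. A cutting plane method

*Proof of (c) ⇒ (d).* This proof uses only (c). Let $P\subseteq B$ be measurable with positive volume. For $\varphi=\mu^\top\Psi_j$ with $\mu\in\operatorname{cl}N_j$, let $b_\varphi$ be the largest $b$ such that

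$$
\operatorname{vol}(P\cap\{\varphi\ge b\})\ge\frac{\operatorname{vol}P}{n+1}.
$$

For $\eta>0$, the cut $\varphi\le b_\varphi+\eta$ removes less than a fraction $1/(n+1)$ of $P$. So any $n+1$ such cuts have a common solution in $B$. By (c) and compactness, some $x_P\in B$ satisfies $\varphi(x_P)\le b_\varphi$ for all $\varphi$.

Start with $P=B$, and call the oracle at $x_P$. Choose a constraint $j$ whose value exceeds $\varepsilon$, or choose $j=0$ if there is none. Let $\mu$ be the returned subgradient, put $\varphi=\mu^\top\Psi_j$, and replace $P$ by $P\cap\{\varphi<\varphi(x_P)\}$. The volume shrinks by a factor $1-1/(n+1)$ or better. By convexity, each removed point $x$ satisfies

$$
c_j(\Psi_j(x))\ge c_j(\Psi_j(x_P)). \tag{6}
$$

Repeat this for the stated number of steps, stopping early if the volume becomes zero.

Let $x^*$ be optimal and $\theta=\varepsilon/(LR)$. The set $x^*+\theta(B-x^*)$ consists of $\varepsilon$-solutions and has volume $\theta^n\operatorname{vol}B$. This exceeds the final volume of $P$, so one of its points was removed. By (6), the step that removed it had $j=0$, and its query point was an $\varepsilon$-solution. We therefore return the best query point among the steps with $j=0$. □

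### 5.4. Polynomial time

*Proof of Theorem 2(i).* By bisection on the objective level, and after halving $\varepsilon$, it suffices to solve the following task. Given $g_j=c_j\circ\Psi_j$, $j\in\mathcal J$, find $x\in B$ with all $g_j(x)\le\varepsilon$, or show that $B\cap\{g_j\le0,\ j\in\mathcal J\}$ is empty.

Divide each side of $B$ into $2^q$ equal intervals, where $2^{-q}LR\le\varepsilon$. Let $Q$ be a box whose first $k$ sides are such intervals and whose other sides are those of $B$. We define a procedure that either finds the required point, or adds valid cuts to a list until no point of $Q$ satisfies them all.

If $k=n$, call the oracle at the center $x$ of $Q$. Either $x$ is the required point, or some $g_j(x)>\varepsilon$. In the second case, the valid cut $g_j(x)+\mu^\top(\Psi_j(\cdot)-\Psi_j(x))\le0$ excludes all of $Q$.

If $k<n$, divide $Q$ into $2^q$ slabs along coordinate $k+1$. Maintain a range of consecutive slabs containing the cell $X$ defined by $Q$ and the current cuts. Apply the procedure to the middle slab. Unless a point is found, $X$ now misses this slab. Since $X$ is connected, it lies on one side. Determine which side, and discard the other. After at most $q+1$ rounds the range is empty.

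There are at most $(q+1)^n$ oracle calls. Each side test is a feasibility problem for polynomial inequalities of fixed degree in a fixed number of variables. Such problems are decidable in time polynomial in their bit length (Renegar, 1992). □

## 6. The intractable case

In this section, Assumption 1 holds and the curvature condition fails. We show that the structure can then test whether a convex function of one variable meets a parabola.

**Lemma 4.** *There are constants $\Lambda\ge4$ and $C$ with the following property. For each small $\delta>0$, there are a box $B_\delta$ and a continuous function $t:B_\delta\to[-\Lambda/2,\Lambda/2]$. Every convex $\Lambda$-Lipschitz function $\theta:\mathbb R\to\mathbb R$ determines data with $L,R\le C$ such that the functions $g_j=c_j\circ\Psi_j$ satisfy:*

*(i) If $x\in B_\delta$ and all $g_j(x)\le\delta^3$, then $\theta(t(x))\le t(x)^2+C\delta$.*

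*(ii) If $s\in[0,1]$ and $\theta(s)\le s^2$, then some $x_s\in B_\delta$ has all $g_j(x_s)\le-\delta^3$ and $|t(x_s)-s|\le C\delta$.*

*The function $\theta$ enters only through a term $\delta^2\theta(t(x))$ in one of the $g_j$.*

*Proof.* The proof has four steps.

*Step 1: The multipliers.* Let $(x^\circ,v,\nu)$ satisfy (2) and violate (3). Let $J$ be the support of $\nu$, and put $a_j=\nu_j^\top D\Psi_j(x^\circ)$. On the cone $\{r\in\mathbb R_+^J:\sum_jr_ja_j=0\}$, the linear function $\sum_jr_j\nu_j^\top D^2\Psi_j[v,v]$ takes a negative value. It is therefore negative on an extreme ray $r$.

Replace $\nu_j$ by $r_j\nu_j$, and $J$ by the support of $r$. Now $\sum_{j\in J}a_j=0$ is the only linear relation among the $a_j$, up to scaling. So the map $\omega\mapsto(a_j\omega)_{j\in J}$ is onto the vectors with sum zero.

*Step 2: One negative direction.* Let

$$
Q(\xi)=\tfrac12\sum_{j\in J}\nu_j^\top D^2\Psi_j(x^\circ)[\xi,\xi],\qquad Z=\bigcap_{j\in J}\ker a_j,\qquad K=\ker D\Psi_J(x^\circ).
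$$

In a constant rank chart, $\sum_j\nu_j^\top\Psi_j$ does not depend on the fiber coordinates, and it has a critical point at $x^\circ$. So $K$ lies in the kernel of $Q$, and $Q$ is a form on $Z/K$. It takes a negative value at $v$.

Let $\tau_1,\dots,\tau_d$ be the rows of $D\Psi_J(x^\circ)$. Then $\sum_i\tau_i^2$ is positive definite on $Z/K$. On this space, define

$$
Q_l=Q+\eta\sum_{i=1}^d\tau_i^2+M\sum_{i\le l}\tau_i^2,\qquad l=0,\dots,d.
$$

Choose a rational $M$ so large that $Q_d$ is positive definite for all $\eta\ge0$. Then choose a small rational $\eta>0$ such that $Q_0$ takes a negative value and all $Q_l$ are nonsingular.

Let $l$ be the first index for which $Q_l$ is positive definite. The form $\widetilde Q=Q_{l-1}$ takes a negative value and is positive definite on $\{\tau_l=0\}$. Its minimum on $\{\tau_l=1\}$ is therefore attained and equals some $-\kappa<0$. Write $\widetilde Q=Q+\sum_ip_i\tau_i^2$ with $p_i\ge0$, and put $\tau=\sqrt\kappa\,\tau_l$. There is $\xi^*\in Z$ with

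$$
\widetilde Q\ge-\tau^2\ \text{ on }Z,\qquad \tau(\xi^*)=1,\qquad\widetilde Q(\xi^*)=-1. \tag{7}
$$

*Step 3: The data.* Let $\rho=\|\xi^*\|_\infty+1$ and $B_\delta=x^\circ+\delta[-\rho,\rho]^n$. For $x=x^\circ+\delta\xi$, let $t_i(x)=\tau_i(\xi)+O(\delta)$ be the $i$-th component of $(\Psi_J(x)-\Psi_J(x^\circ))/\delta$. Put $t=\sqrt\kappa\,t_l$.

Choose an integer $\Lambda\ge4$ such that $|t|,|t_i|\le\Lambda/2$ on $B_\delta$ for all small $\delta$. Let $\chi$ be the convex $\Lambda$-Lipschitz function equal to $s^2$ on $[-\Lambda/2,\Lambda/2]$. Let $I_j$ index the components of $\Psi_j$, and let $j^*$ satisfy $l\in I_{j^*}$. For $j\in J$, set

$$
g_j(x)=\nu_j^\top(\Psi_j(x)-\Psi_j(x^\circ))+\delta^2\sum_{i\in I_j}p_i\chi(t_i(x))+\mathbf 1_{j=j^*}\,\delta^2\theta(t(x))-C_0\delta^3,
$$

where $C_0$ is fixed in Step 4. For $j\notin J$, set $g_j=-1$. For $j\in J$, the function $g_j$ is convex in $\Psi_j(x)$, with subgradients $\nu_j+O(\delta)$. These lie in $N_j$ because $N_j$ is open.

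*Step 4: The estimates.* All implied constants are independent of $\theta$. Put

$$
e_j=\tfrac12\nu_j^\top D^2\Psi_j(x^\circ)[\xi^*,\xi^*]+\sum_{i\in I_j}p_i\tau_i(\xi^*)^2.
$$

By (7), $\sum_je_j=-1$. By Step 1, there is $\omega$ with $a_j\omega+e_j=-\mathbf 1_{j=j^*}$ for all $j\in J$. At $x_s=x^\circ+\delta s\xi^*+\delta^2s^2\omega$, Taylor's formula gives $t(x_s)=s+O(\delta)$ and

$$
g_j(x_s)=\mathbf 1_{j=j^*}\,\delta^2(\theta(s)-s^2)+O(\delta^3)-C_0\delta^3.
$$

A large integer $C_0$ gives (ii).

For (i), we may assume $\theta(t(x))\ge0$. Then $g_j(x)\le\delta^3$ implies $a_j\xi\le O(\delta)$ for $j\in J$. The $a_j\xi$ sum to zero, so all are $O(\delta)$, and $\xi$ is within $O(\delta)$ of $Z$. Summing the inequalities over $J$ gives $\widetilde Q(\xi)+\theta(t(x))\le O(\delta)$. Now (7) gives (i). □

*Completion of the proof of Theorem 1.* Take $\theta(s)=s$. The cell $B_\delta\cap\{g_j\le0,\ j\in\mathcal J\}$ contains the points $x_s$ for $s=0$ and $s=1$. For small $\delta$, it contains no point with $t(x)=1/2$. So (b) fails.

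For the lower bound, let $\delta=\varepsilon^{1/3}$. Let $k$ be the largest integer with $\eta:=1/(9k^2)>C\delta$, so that $k=\Omega(\varepsilon^{-1/6})$. The intervals

$$
T_i=[\,i/k-\sqrt\eta,\ i/k+\sqrt\eta\,],\qquad i=1,\dots,k,
$$

are disjoint. Let $\theta_0=\chi+\eta$. Obtain $\theta_i$ by replacing $\theta_0$ on $T_i$ with the maximum of its tangents at the two endpoints. Then $\theta_i(i/k)=(i/k)^2$. By Lemma 4, the instance given by $\theta_i$ is feasible with negative optimal value, and all its $\varepsilon$-solutions have $t(x)\in T_i$.

Answer the calls of an algorithm according to $\theta_0$. After at most $k-2$ calls, the answers agree with two different $\theta_i$. No output is correct for both. This proves the lower bound and shows that (d) fails. □

*Proof of Theorem 2(ii).* Take a 3-SAT formula in $k$ variables, with three literals per clause. Put $z_0=0$, and let $\Pi\subseteq[0,1]^k$ be defined by

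$$
z_{i-1}/8\le z_i\le1-z_{i-1}/8,\qquad i=1,\dots,k,
$$

and by the requirement that the literals $z_i$ or $1-z_i$ of each clause sum to at least $7/8$. This polytope contains $(\frac12,\dots,\frac12)$. The squares telescope in

$$
q(z)=\sum_{i=1}^k64^{\,i-k}\Bigl(z_i-\frac{z_{i-1}}8\Bigr)\Bigl(1-\frac{z_{i-1}}8-z_i\Bigr)=\sigma(z)-z_k^2,
$$

where $\sigma$ is linear. Every summand is nonnegative on $\Pi$.

A satisfying assignment gives $z\in\Pi$ with $q(z)=0$: put each true variable at its upper bound and each false variable at its lower bound. If the formula is unsatisfiable, every $z\in\Pi$ has a coordinate in $[1/4,3/4]$, since otherwise rounding would satisfy all clauses. In that case $q\ge64^{-k}$ on $\Pi$.

Define

$$
\theta(s)=\min_{z\in\Pi}\ \bigl\{\sigma(z)+\Lambda|s-z_k|\bigr\}.
$$

This function is convex and $\Lambda$-Lipschitz, and linear programming gives its values and subgradients. If the formula is satisfiable, then $\theta(s)\le s^2$ for some $s\in[0,1]$. Otherwise $\theta(s)\ge s^2+64^{-k}$ for $|s|\le\Lambda/2$.

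Choose a small rational $\delta$ of bit length $O(k)$ with $C\delta<64^{-k}$. By Lemma 4, in the satisfiable case some point has all $g_j\le-\delta^3$. In the unsatisfiable case no point has all $g_j\le\delta^3$.

It remains to make the data rational. Restrict $x^\circ$ and the nonzero $\nu_j$ to rational boxes inside $U$ and $N_j$. The violations of Definition 1 then form a nonempty semialgebraic set over $\mathbb Q$. We may therefore take all constants in Lemma 4 to be fixed real algebraic numbers.

Round them to precision $\delta^4$, and shrink $B_\delta$ slightly to a rational box containing all $x_s$. For small $\delta$, this changes each $g_j$ by less than $\delta^3/2$ and keeps the subgradients admissible. The formula is then satisfiable exactly when an algorithm run with $\varepsilon=\delta^3/2$ returns a point of the box at which all rounded functions are at most $\varepsilon$. □

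## 7. Convex reformulations obtained by perspectification

Proposition 1 shows that a tractable structure need not be convex in any coordinates. We now show that it is, locally, when its free maps are sufficiently intertwined.

**Definition 2.** Let $\mathcal F\subseteq\mathcal J$ be a nonempty set of indices of free maps. A linearly independent pair $(v,w)$ is *rigid* at $x$ if every solution $(\gamma,(s_j,t_j)_{j\in\mathcal F})$ of

$$
D\Psi_j(x)(\gamma-s_jv-t_jw)=0,\qquad j\in\mathcal F, \tag{8}
$$

has all $s_j$ equal to one number $s$, all $t_j$ equal to one number $t$, and $\gamma=sv+tw$. We call $\mathcal F$ *rigid at $x$* if such a pair exists.

This is a maximal rank condition. It persists near $x$, holds for a dense open set of pairs, and implies that $D\Psi_{\mathcal F}$ is injective.

For example, split the variables into groups of dimension at least two, and let $\mathcal F$ contain the projections onto the groups. Suppose that each other map in $\mathcal F$ depends on $p$ groups and has rank at least $2p$ in each of them, and that these maps link all groups together. For generic $(v,w)$, each such map sends the $2p$ group components of $v$ and $w$ to independent vectors. Hence $\mathcal F$ is rigid.

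**Theorem 3.** *Suppose that Assumption 1 and the curvature condition hold, and that $\mathcal F$ is rigid at $x^\circ$. Then there are a diffeomorphism $u$ from a neighborhood $V$ of $x^\circ$ onto an open ball, and positive functions $y_j$ on $V$, such that $y_j$ and $y_j\Psi_j$ are affine in $u$ for every $j\in\mathcal F$. Moreover, every cell whose box lies in $V$ is convex in the coordinates $u$.*

The variables $y_j$ and $\zeta_j=y_j\Psi_j$ thus range over an open subset of an affine space. In these variables the constraints indexed by $\mathcal F$ read $y_jc_j(\zeta_j/y_j)\le0$. This is the perspectification step of RPT, with multipliers $y_j$ supplied by the theorem.

*Proof.* Fix $j_0\in\mathcal F$ and work near $x^\circ$.

*Step 1: The second derivatives.* Apply the curvature condition to $\nu$ and $-\nu$, for multipliers supported on $\mathcal F$. By linear duality, for each $v$ there are a vector $\gamma(v)$ and numbers $\alpha_j(v)$ with

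$$
D^2\Psi_j[v,v]=D\Psi_j\bigl(\gamma(v)-2\alpha_j(v)v\bigr),\qquad j\in\mathcal F. \tag{9}
$$

We normalize $\alpha_{j_0}=0$. Call $v$ *good* if it belongs to a rigid pair. For good $v$, the solution of (9) is unique and is a rational function of $v$.

Let $(v,w)$ be rigid, and let $p=sv+tw\neq0$. After the normalization, the linear map in (8) is injective. The left side of (9) at $p$ is quadratic in $(s,t)$, so $s\,\alpha_j(p)$ and $t\,\alpha_j(p)$ are quadratic forms. Hence $\alpha_j$ is linear on this plane.

Thus $\alpha_j(v+w)=\alpha_j(v)+\alpha_j(w)$ on a dense open set of pairs. Differentiating in $v$ shows that $\alpha_j$ is linear. Then $\gamma$ is quadratic, because $D\Psi_{\mathcal F}$ is injective, and (9) extends to all $v$ by continuity. The coefficients of $\alpha_j$ and $\gamma$ are smooth in $x$, since they solve an injective linear system with smooth coefficients.

*Step 2: The coordinates.* Let $\nabla$ be the torsion-free connection with $\nabla^2f[v,v]=D^2f[v,v]-Df\,\gamma(v)$. Then (9) becomes

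$$
\nabla^2\Psi_j[v,w]=-\alpha_j(v)D\Psi_jw-\alpha_j(w)D\Psi_jv. \tag{10}
$$

Put $\rho_j(v,z)=(\nabla_z\alpha_j)(v)+\alpha_j(v)\alpha_j(z)$. Differentiating (10) gives

$$
(\nabla_z\nabla^2\Psi_j)[v,w]=-D\Psi_j\bigl(\rho_j(v,z)w+\rho_j(w,z)v\bigr)+2\sum_{\rm cyc}\alpha_j(v)\alpha_j(w)D\Psi_jz,
$$

where the sum runs over the cyclic permutations of $(v,w,z)$.

By the Ricci identity, antisymmetrizing the left side in $(w,z)$ gives $D\Psi_j\,\mathcal R(v,w,z)$, where $\mathcal R$ is the curvature tensor up to sign and ordering. In particular, $\mathcal R$ does not depend on $j$. Therefore

$$
D\Psi_j\Bigl(\mathcal R(v,w,z)+\rho_j(v,z)w-\rho_j(v,w)z+\bigl(\rho_j(w,z)-\rho_j(z,w)\bigr)v\Bigr)=0. \tag{11}
$$

Take $z=v$ with $(v,w)$ rigid. Since $\rho_{j_0}=0$, rigidity gives $\rho_j(w,v)=2\rho_j(v,w)$. By density this holds for all pairs, so $\rho_j=0$. Then (11) gives $\mathcal R=0$.

A flat torsion-free connection is the ordinary derivative in suitable local coordinates $u$ (Kobayashi and Nomizu, 1963). Since $\rho_j=0$, the form $\alpha_j$ is closed, and we may write $\alpha_j=d\log y_j$. Now $\nabla^2y_j=y_j\rho_j=0$, and (10) gives $\nabla^2(y_j\Psi_j)=0$. So both functions are affine in $u$.

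*Step 3: Convexity of cells.* Take distinct points $u',u''$ of a cell whose box lies in $V$. Normalize its nontrivial cuts to $\|\mu\|=1$, and relax the cuts and the box by a small $\eta>0$. Perturb $u''$ within the relaxed cell so that $e=u''-u'$ is good at $u'$.

Let $Y$ be the set of $u$ for which $\Psi_j(u)$ lies on the segment $[\Psi_j(u'),\Psi_j(u'')]$ for all $j\in\mathcal F$. These maps are linear-fractional, so $Y$ is convex. Every direction $\gamma$ from $u'$ into $Y$ satisfies $D\Psi_j\gamma\in\mathbb R\,D\Psi_je$. By (8), $\gamma$ is parallel to $e$. So $Y$ lies on a line.

The set $Y$ is defined by cuts on free maps. Its intersection with the relaxed cell is therefore connected by Theorem 1, and so contains $[u',u'']$. Letting the perturbation and $\eta$ tend to zero proves convexity. □

## 8. Discussion and conclusion

For structures of constant rank, the curvature condition decides whether a nonconvex model is tractable for all convex data. The oracle complexity is either logarithmic in $1/\varepsilon$ or at least a fixed power of $1/\varepsilon$. For rigid structures, perspectification locally accounts for every tractable case. In general it does not, but connectedness and Helly's theorem are enough for global optimization.

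The results have three limitations. First, they do not cover points where a rank drops. Second, the running time in Theorem 2 is polynomial only for a fixed structure, although the oracle bound in Theorem 1 is uniform. Third, the NP-hardness concerns an accuracy $\varepsilon$ given in binary. This is unavoidable, because grid search is polynomial in $1/\varepsilon$ in fixed dimension. It remains open whether the dichotomy extends across rank drops, and whether the points $x_P$ of Section 5.3 can be approximated in time polynomial in $n$.
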